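# A Polynomial-Time Approximation Scheme for GPU-CPU Offloading on Arbitrary Computation Graphs with a Given Execution Order

Claude

*Autonomous unpublished manuscript*

## Abstract

When the tensors of a Deep Neural Network do not fit in GPU memory, some of them can be moved to the CPU and brought back while the GPU keeps computing. Beaumont, Eyraud-Dubois and Shilova showed that scheduling these transfers optimally is strongly NP-hard for chain networks, and they solved two relaxations in which transfers can be split. We study the unrelaxed problem on any computation graph whose operations run in a given order, and we prove that it has a polynomial-time approximation scheme. Tensors have arbitrary sizes, they move whole and without interruption, and the memory limit is respected exactly. We assume that transfers take place one at a time and that every offload requires a transfer. We also assume that, at any time, only a bounded number of tensors are eligible for copying before their memory can be released. If CPU copies can instead be reused for free, no such scheme exists unless P = NP.

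## 1 Introduction

Training a Deep Neural Network produces many tensors that remain unused for long periods. *Offloading* sends some of them to the CPU and *prefetches* them before their next use. The technique is attractive because transfers can be hidden behind computations. To exploit it, one has to decide which tensors to move, in which order, and when.

Beaumont, Eyraud-Dubois and Shilova [1] formalized this scheduling problem and proved it strongly NP-hard. They then gave optimal algorithms for two relaxations. Two gaps separate these algorithms from the original need. First, they apply to chains, so that networks such as ResNet or DenseNet must be coarsened beforehand. Second, they serve as heuristics, with no proven ratio, once tensors have to be transferred whole.

We close both gaps at the level of polynomial-time approximation. Under the assumptions listed in the abstract, and for every fixed $\varepsilon>0$, we compute a schedule within a factor $1+\varepsilon$ of the optimal makespan, for any graph with a given execution order and without extra memory (Theorem 1). The model of [1] is a special case.

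On a general graph, the idle periods of tensors are not nested, and the set of tensors held on the CPU can be arbitrary. This set cannot simply be rounded, since the memory limit is exact. We show that a near-optimal schedule can be split recursively so that, at each cut, the relevant part of this set is described by a constant number of thresholds. The proof rests on a dichotomy. If spare memory can be bought cheaply over a long stretch of time, then small tensors are interchangeable there and the recursion stops. Otherwise, few small tensors stay long on the GPU, and we can afford to evict them. The main difficulty is to show that these evictions cost an $\varepsilon$ fraction of the makespan over all levels of the recursion together.

Section 2 reviews earlier work. Section 3 gives the model, the main theorem and its limits. Section 4 presents local transformations of schedules, and Section 5 combines them into a structure theorem. Section 6 derives the dynamic program, and Section 7 concludes.

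## 2 Related Work

### 2.1 Offloading for Neural Networks

Systems such as vDNN [2], SuperNeurons [3], SwapAdvisor [4] and SlackSwap [5] choose transfers by rules or by heuristic search. To our knowledge, none has an approximation guarantee. For chains, [1] gives an optimal greedy algorithm when tensors can be offloaded partially, and a pseudo-polynomial dynamic program when transfers can be interrupted. The same authors later combined offloading with recomputation on chains [6].

### 2.2 Caching and Covering

Overlap between transfers and computation is classical in integrated prefetching and caching. With one disk, blocks of equal size and free evictions, Albers, Garg and Leonardi [7] compute an optimal schedule in polynomial time.

With arbitrary sizes and no computation times, offloading becomes caching in the bit model, a case of unsplittable flow cover on a path. For this covering problem, Bar-Noy et al. [8] give a 4-approximation. Höhn, Mestre and Wiese [9] give a quasi-polynomial scheme for quasi-polynomially bounded sizes. When costs equal sizes, Cristi and Wiese [10] reach the optimal cost under resource augmentation.

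A $\rho$-approximate cover gives a $(\rho+1)$-approximate offloading schedule, by stopping the GPU during each transfer. The resulting ratio of 5 is the best polynomial-time guarantee that we can derive from the literature. Even an optimal cover only guarantees a ratio of 2 in this way, because a cover does not say when to transfer.

We borrow three ideas. Covering a deficit with the leftmost and rightmost intervals (Lemma 2) appears in [9]. Creating slack so that a dynamic program can forget earlier choices is a theme of work on unsplittable flow, see [11]. Discarding a light class of medium sizes is standard in approximation schemes.

## 3 Model and Complexity

### 3.1 Computation Model

The computation is a sequence of $n$ *steps*. Step $i$ lasts at least $u_i\ge0$, and it occupies $m_i$ units of memory if nothing is offloaded.

There are $N\ge1$ *items*, each standing for one tensor during one idle period. Item $k$ has a size $s_k>0$ and three indices $c_k\le \ell_k\le r_k$. It may be copied from step $c_k$ on, its memory may be released from step $\ell_k$ on, and it must be back by the end of step $r_k$. We write $s(A)$ for the total size of a set $A$, and we choose units so that the bandwidth is 1. All data are rational.

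A *schedule* is a sequence of events (step changes, starts and ends of transfers) with nondecreasing dates. It must obey the following rules.

- (A) Transfers take place one at a time and are not interrupted. They overlap freely with steps.
- (B) A transfer of $k$ lasts at least $s_k$ and lies within steps $c_k,\dots,r_k$. Allowing slower transfers does not change the optimum.
- (C) The transfers of an item come in pairs, an offload followed by a prefetch. The item is *out* from the end of the offload to the start of the prefetch.
- (D) Whenever the current step is $i$ and the set of items that are out is $A$, the *load* $m_i-\sum_{k\in A,\ \ell_k\le i}s_k$ is at most the memory limit $M$.

**Problem 1** (Offloading). Find a schedule of minimum makespan, denoted by $\mathrm{OPT}$.

Item $k$ is *pinned* at step $i$ if $c_k\le i<\ell_k$. We let $q$ bound the number of items pinned at any step.

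To encode a computation graph with a given order, create one step per operation, preceded by a waiting step with $u_i=0$. The requirement of a waiting step is the total size of the live tensors. For any two consecutive accesses to a tensor, create an item. Its index $\ell_k$ is the waiting step after the first access, and $r_k$ is the waiting step before the second. The value of $q$ depends on when copies may start.

- If a copy starts after the first access, then $c_k=\ell_k$ and $q=0$, for every graph.
- If a copy may overlap an access that only reads the tensor, then $q$ is at most the largest number of inputs of an operation.
- In [1] there is one item per activation $x_i$, which may be copied from the waiting step before the forward operation that reads it. Thus $q=1$.

**Theorem 1.** *For every fixed $q\ge0$ and $\varepsilon>0$, there is a deterministic polynomial-time algorithm for the instances of Problem 1 with at most $q$ pinned items per step. It returns a schedule of makespan at most $(1+\varepsilon)\mathrm{OPT}$, or correctly reports that no schedule exists.*

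### 3.2 Complexity Results

Problem 1 is strongly NP-hard [1, Theorem 1]. On integer data its optimum is an integer, bounded by $\sum_i u_i+2\sum_k s_k$. Hence it has no fully polynomial scheme unless P = NP.

Rule (C) charges a transfer for every offload. One could instead keep the CPU copy after a prefetch, and later drop the tensor for free. This changes nothing if each tensor has a single item, as in [1]. In general, it rules out Theorem 1. A similar hardness is known for writeback-aware caching [12]; here is a direct proof.

**Proposition 1.** *If CPU copies can be reused for free, offloading on graphs with a given order has no polynomial-time approximation scheme unless P = NP, even with unit sizes and zero computation times.*

*Proof.* Vertex cover on cubic graphs has no such scheme unless P = NP [13]. Take a cubic graph with $v$ vertices and minimum cover size $v^*\ge v/2$. Set $M=v$, and let a first operation produce one unit tensor per vertex. For each edge, add two operations. The first reads all tensors except the two endpoints and uses one unit of temporary memory. The second reads all tensors.

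Each edge forces a prefetch of one of its endpoints. The tensors that ever leave the GPU therefore form a cover, and each of them needs one offload. Conversely, a cover of size $w$ gives makespan $3v/2+w$. The optimum is thus $3v/2+v^*\le4v^*$, and a $(1+\varepsilon)$-approximation yields a cover of size at most $(1+4\varepsilon)v^*$. ∎

### 3.3 Preliminary Results

Fix a rational $\varepsilon\in(0,1]$ and a feasible instance. Deleting a prefetch together with the next offload of the same item never increases the load. Hence some optimal schedule has at most $2N$ transfers. Let $s^*$ be the largest size that it transfers, or 0 if there is none, and put $\tau=s^*+\sum_iu_i$. Performing its events as early as possible shows that

$$\tau/2\le \mathrm{OPT}\le 2N\tau .$$

The algorithm tries the at most $N+1$ possible values of $\tau$. The case $\tau=0$ is trivial. Otherwise, set $\gamma=\varepsilon\tau/(20(n+4N))$, and replace each $u_i$ by the smallest multiple of $\gamma$ strictly larger than $u_i$.

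Let $U_i=u_1+\dots+u_i$. A *position* $x\in[0,U_n]$ measures the progress of the computation. Its step is $i(x)=i$ if $U_{i-1}\le x<U_i$, and $i(U_n)=n$. The *range* of item $k$ is the set of positions with $c_k\le i(x)\le r_k$. Define

$$\mathrm{sav}(x,A)=\sum_{k\in A,\ \ell_k\le i(x)}s_k,\qquad \mathrm{load}(x,A)=m_{i(x)}-\mathrm{sav}(x,A).$$

If all items of $A$ have size at most $\omega$ and have $x$ in their range, then

$$s(A)-q\omega\le \mathrm{sav}(x,A)\le s(A).\tag{1}$$

A *slot* $f$ consists of an interval $[a_f,b_f]$ of positions, a positive duration $|f|\ge b_f-a_f$, an initial set $X_f$ and a final set $Y_f$. Either the two sets are equal and the slot is *idle*, or they differ by one item $k$ with $s_k\le|f|$. In the latter case the slot is an offload if it adds $k$, and a prefetch if it removes $k$. The range of every item of $X_f\cup Y_f$ must contain $[a_f,b_f]$.

The items *out in* $f$ are those of $A_f=X_f\cap Y_f$. The load of $f$ at position $x$ is $\mathrm{load}(x,A_f)$. The *peak* of $f$ is its largest load, and $\mathrm{slack}(f)$ is $M$ minus its peak.

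A *window* is a sequence of slots, each starting with the position and set at which the previous one ends. Its *ends* are its initial pair $(a,X)$ and its final pair $(b,Y)$. It is *valid* if all slacks are nonnegative, and *complete* if it goes from $(0,\emptyset)$ to $(U_n,\emptyset)$. A *run* $R$ is a set of consecutive slots, and $|R|$ is its duration.

**Proposition 2.** *A valid complete window gives a schedule of the same duration. Moreover, there is a valid complete window $W_0$ of duration $T_0\le(1+\varepsilon/10)\mathrm{OPT}$ with at most $4N+1$ slots. Each slot of $W_0$ lasts at least $\gamma$, and no two of its transfers are adjacent.*

*Proof.* For the first claim, advance the position at constant speed within each slot. For the second, lengthen by $\gamma$ each of the at most $n+4N$ periods delimited by the events of the optimal schedule. All events now have distinct dates, and every step lasts at least its new $u_i$. Let the position grow linearly within each step, and cut at the starts and ends of transfers. ∎

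A *threshold set* is a set of items of one of the forms $\{k:c_k\le t\}$, $\{k:r_k\le t\}$, $\{k:s_k\le t\}$ or $\{k:k\le t\}$. A set is *$h$-simple* if it is a Boolean combination of at most $h$ threshold sets. For example, singletons are 2-simple. For fixed $h$, there are $O(N^h)$ such sets, and they can be listed in polynomial time.

## 4 Local Transformations

### 4.1 Evicting and Cancelling Items

Let $W$ be a valid window. The *span* $I_k$ is the run of slots of $W$ whose interval lies in the range of $k$. A *stay* of $k$ is a maximal run in $I_k$ on which $k$ is not out. We use two operations.

- To *evict* $k$, where $I_k\neq\emptyset$, we make all its transfers idle and make it out in every slot of $I_k$. We insert an offload of $k$ just before $I_k$, unless $k$ is in the initial set of $W$. We insert a prefetch just after $I_k$, unless $k$ is in the final set.
- To *cancel* $k$, where $k$ is in neither the initial nor the final set, we make all its transfers idle, so that it is never out.

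A *rewriting* evicts some items and cancels others simultaneously. Old slots keep their interval and their duration. An inserted transfer of $k$ lasts $s_k$ and makes no progress. When several slots are inserted at the same place, offloads come first.

**Lemma 1.** *Suppose that a rewriting does not increase the load of any old slot at any position. Then the result is a valid window with the same ends, and the added duration is at most twice the size of the evicted items.*

*The load of an inserted offload (resp. prefetch) is at most the new load, at the same position, of the preceding (resp. following) old slot. If there is no such slot, it is at most the former load of the first (resp. last) old slot.*

*Proof.* Inserted offloads only enlarge the set left by the preceding old slot, or the initial set of $W$. Inserted prefetches only shrink the set towards the one required by the following old slot, or towards the final set of $W$. The load is nonincreasing in the set. ∎

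The next lemma concerns runs that share a slot. Each run has a weight of at most $\omega$, and a target $\mu$ is given. Sort the runs by nondecreasing first slot, and take the shortest prefix of weight at least $\mu$. Do the same by nonincreasing last slot. The *selection* is the union of the two prefixes, or the whole family if its weight is below $\mu$.

**Lemma 2.** *The selection has weight at most $2(\mu+\omega)$. Every slot of an unselected run lies in selected runs of total weight at least $\mu$.*

*Proof.* Each prefix has weight at most $\mu+\omega$. Consider a slot of an unselected run. If it precedes the common slot, it lies in every run of the first prefix. Otherwise, it lies in every run of the second. ∎

Below, the weight of a span or a stay is always the size of its item.

### 4.2 Cleaning a Slot

Fix $\sigma>0$, and call an item *small* if its size is at most $\sigma$. Fix a set of slots of $W$, called *anchors*, which includes the first and the last slot. A *cell* is a maximal run without anchors. An item is *local* if its span contains no anchor.

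A transfer slot $t$ of an item $k$ has two *collars*: the span $I_k$, and the stay of $k$ that contains $t$. Both have weight $s_k$. For a slot $f$, we define two quantities.

- $G(f)$ is the total size of the small items having a stay that contains both $f$ and an anchor.
- $H(f)$ is the total weight, over all transfer slots, of the collars that contain $f$ and no anchor.

A transfer counted in $H(f)$ lies in the cell of $f$. So $H(f)$ is at most twice the duration of that cell, and $H(f)=0$ if $f$ is an anchor. From now on, let $\kappa=q+3$.

**Lemma 3.** *Let $E$ be a set of slots, no two in the same cell, and let $S$ be a set of small nonlocal items. There is a rewriting of small items that evicts $S$ and all items counted in $G(e)$ for $e\in E$, with the following properties.*

1. *At each position $x$ of an old slot $f$, the load drops by at least $\mathrm{sav}(x,A)$. Here $A$ is the set of evicted nonlocal items that had a stay containing $f$.*
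2. *Each $e\in E$ transfers no small item, and the small items out in $e$ form a 12-simple set.*
3. *The added duration is at most $2s(S)+\sum_{e\in E}\big(2G(e)+4\kappa H(e)\big)$.*

*Proof.* We evict $S$ and treat each $e\in E$ as follows. All choices refer to the window before the rewriting.

We evict every small nonlocal item $k$ with a stay containing $e$. Suppose that this stay has no anchor. Then it is a proper part of $I_k$, so it is adjacent to a slot in which $k$ is out. Hence it contains a transfer of $k$, and it is a collar. These items therefore have total size at most $G(e)+H(e)$.

Let $L$ be the set of small local items with $e\in I_k$. None of them is in the initial or final set of $W$, so those without transfers are never out. Let $V\le H(e)$ be the total size of those with transfers. Apply Lemma 2 with $\mu=(q+1)V$ to the spans of the items of $L$ of size at most $V$, sorting by increasing $(c_k,k)$ and by decreasing $(r_k,k)$. Evict the selected set $D$, and cancel $L\setminus D$. Since $s(D)\le2(q+2)V$, property 3 follows.

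For property 1, note that nonlocal items are never cancelled, and that the sets $L$ of different slots of $E$ are disjoint. It suffices to show that the saving due to each $L$ does not decrease. A decrease is only possible in the span of a cancelled item that had transfers. Such an item has size at most $V$ and was not selected. By Lemma 2 and (1), the new saving due to $L$ is at least $(q+1)V-qV=V$ throughout its span. The old saving was at most $V$.

For property 2, a small item transferred in $e$ has been evicted or cancelled. The small items out in $e$ are exactly those with $e\in I_k$, except for $L\setminus D$. Being small takes one threshold, and $e\in I_k$ takes two. Given $e\in I_k$, the item is local when $I_k$ misses both anchors bordering the cell of $e$, which takes two more. (If $e$ is an anchor, $L$ is empty.) Finally, $D$ takes one threshold for the size and three for each prefix. ∎

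### 4.3 Windows with Spare Memory

With some slack, sufficiently small items can be exchanged for one another. This gives a short description of all the sets of a window.

**Lemma 4.** *Let $0<\delta\le1$ and $\sigma>0$. Let $W$ be a valid window from $(a,X)$ to $(b,Y)$ with $|W|\le2\sigma/\delta$. Suppose that it consists of some offloads at position $a$, a nonempty run of slots of slack at least $\sigma$, and some prefetches at position $b$. Then there is a valid window with the same ends such that:*

1. *it lasts at most $|W|+\sigma$ and has at most $4N+1$ slots;*
2. *each item that it transfers has size at most $\sigma$ or is transferred in $W$;*
3. *each of its sets is a Boolean combination of $X$, $Y$ and at most $h_1$ threshold sets, where $h_1\ge1$ depends only on $\delta$ and $q$.*

*Proof.* Call the middle run the *core*. Whenever an item is prefetched and then offloaded again, make both slots idle and keep the item out in between. Each item now has at most one offload and at most one prefetch, in this order.

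*Sizes.* Put $\theta=\sigma/10$ and $\lambda=\lceil20/\delta\rceil$, so that $|W|\le\lambda\theta$. Define

$$\alpha_0=1,\qquad \varphi_j=4\lambda/\alpha_j,\qquad \alpha_{j+1}=\frac1{(q+20)\varphi_j^4}.$$

For some $j<\lambda$, the transfers with sizes in $(\alpha_{j+1}\theta,\alpha_j\theta]$ have total size at most $\theta$. Call these sizes *medium*, larger sizes *big*, and smaller sizes *tiny*. Write $\varphi=\varphi_j$ and $\omega=\alpha_{j+1}\theta$, so that $(q+20)\varphi^4\omega=\theta$.

*Phases.* The initial offloads form the first phase, and the final prefetches form the last. We add an empty phase, called a *pause*, on each side of the core. Within the core, each big transfer is a phase by itself. The other slots are grouped into consecutive phases, a phase being closed when its transfers reach total size $\theta$ or when it meets a big transfer. Such a phase transfers at most $2\theta$. There are at most $2\lambda/\alpha_j+\lambda+5\le\varphi$ phases.

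*Shifting.* Move the medium offloads of the core to the second pause, and its medium prefetches to the first pause.

Next, lay the tiny offloads of the core end to end on a line, in their order of execution, with lengths equal to their sizes. Each phase owns a half-open segment of length at most $2\theta$. Reassign the offload starting at coordinate $\xi$ to the phase that owns $\xi+2\theta$, or to the second pause if there is none. This has three effects:

- every such offload moves to a strictly later phase;
- the offloads crossing any given phase boundary have total size at most $2\theta$;
- a core phase receives at most its former amount plus $\omega$, and a big transfer's phase receives nothing.

Move the tiny prefetches of the core to earlier phases symmetrically. If the prefetch of an item is no longer in a strictly later phase than its offload, delete both.

An item ceases to be out at a phase boundary only if one of its transfers crossed that boundary. So the set at each boundary loses items of total size at most $5\theta$. Moreover, the range of a tiny or medium item now contains every *entire* phase in which it is out or transferred. Indeed, each of its transfers either moved to another phase, towards the inside of its range, or belongs to a phase without progress.

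*Renaming.* The *type* of a tiny item records whether it is in $X$, whether it is in $Y$, and which phase boundaries lie in its range. Its *plan* records the phases of its offload and prefetch, either of which may be absent. There are at most $4\varphi^2$ types and $2\varphi^2$ plans. By the previous paragraph, a plan used by one item is admissible for all items of the same type.

Lay the items of each type end to end, by increasing index. Cut this line into one half-open segment per plan, of length equal to the total size of the items of this type that use the plan. Give each item the plan of the segment containing its left endpoint. For each of the at most $8\varphi^4$ pairs of a type and a plan, the total size changes by at most $\omega$. Unused plans remain unused.

*The new window.* Keep the slots of the big transfers of the core. In each other phase, perform the offloads by increasing index, then the prefetches by increasing index, all at full speed. Add an idle slot if this takes less than the former duration of the phase. Spread the progress of the phase uniformly over its duration.

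The added duration is at most $5\theta+2\varphi\omega+16\varphi^4\omega\le\sigma$. There are at most $2N$ transfers, hence at most $4N+1$ slots once adjacent idle slots are merged. Property 2 is clear.

We now check validity. In the first phase all sets contain $X$, and in the last they contain $Y$, so these two phases are valid. In any other phase, the items out in a slot include the new set $Z'$ at one of the two boundaries of the phase. Let $Z$ be the set at this boundary before shifting, and let $x$ be a position of the phase.

Take an old slot $f$ of the phase that contains $x$; for a pause, take the adjacent core slot. Then $s(A_f\setminus Z)\le2\theta$, so $\mathrm{load}(x,Z)\le M-\sigma+2\theta$. Shifting adds at most $5\theta$ to this load. By (1), renaming adds at most $8\varphi^4\omega+q\omega\le\theta$. Hence $\mathrm{load}(x,Z')\le M$.

For property 3, the tiny items with a given type and plan are the tiny items of this type in an interval of indices. Types are defined by $X$, $Y$ and at most $2(\varphi+1)$ thresholds. At most $\lambda/\alpha_{j+1}$ other items are transferred, and we name them individually. The status of all remaining items is given by $X$. One more index threshold tells how far the current phase has advanced. ∎

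## 5 Structure of Near-Optimal Solutions

### 5.1 Recursive Splitting

Set $\eta=\varepsilon/(3000\kappa)$. We transform $W_0$ recursively, always preserving the ends of the current window. This construction belongs to the analysis; the algorithm does not execute it.

A window that makes no progress is *terminal* and is left as it is for now. Any other window $W$ is *split*. Let $\Lambda$ be its duration before the split, and put

$$\sigma=\eta^4\Lambda,\qquad\beta=(q+1)\sigma .$$

The *grid anchors* are the first slot, the last slot, and the slots in progress at the multiples of $\eta^2\Lambda$, with dates counted from the start of $W$. There are at most $2/\eta^2$ of them, and their cells last at most $\eta^2\Lambda$. A slot $f$ is *rich* if $\mathrm{slack}(f)+G(f)\ge\beta$, where $G$ refers to the grid anchors.

**Case 1: some run of rich slots lasts at least $\eta\Lambda/3$.** Let $P$ be a maximal such run. The at most two slots of $W$ adjacent to $P$ are the *cuts*. They are not rich. They do not share a cell, because $P$ contains an anchor.

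For each anchor, apply Lemma 2 with $\mu=\beta$ to the stays of small items that contain it. Let $S$ be the set of items with a selected stay. Then $s(S)\le4\kappa\eta^2\Lambda$. Apply Lemma 3 to the cuts and to $S$. The added duration is at most

$$8\kappa\eta^2\Lambda+2(2\beta+8\kappa\eta^2\Lambda)\le25\kappa\eta^2\Lambda\le75\kappa\eta|P|.\tag{2}$$

By Lemma 2, each $f\in P$ lies in selected stays of total weight at least $\min(G(f),\beta)$. By Lemma 3 and (1), its new slack is at least $\beta-q\sigma=\sigma$.

The part of the rewritten window between the cuts is a *leaf*. If a cut is missing, the leaf extends to that end of the window. The leaf lasts at most $2\Lambda$. By Lemma 1, all its slots have slack at least $\sigma$, except possibly the offloads inserted at its start and the prefetches inserted at its end. It thus satisfies the hypotheses of Lemma 4 with $\delta=\eta^4$.

The parts beyond the cuts are the *children* of $W$. By (2), each lasts at most $(1-\eta/4)\Lambda$.

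**Case 2: every run lasting at least $\eta\Lambda/3$ has a slot that is not rich.** Consider a slot $e$ in progress during the middle third of $W$. Take as new anchors all slots $f$ such that the run from $e$ to $f$, both included, lasts more than $\eta\Lambda$. They include the first and last slots. Write $G_e$ and $H_e$ for the values of $G(e)$ and $H(e)$ under these anchors.

The only cell, if there is one, lasts at most $2\eta\Lambda$. Hence $H_e\le4\eta\Lambda$. Call a collar *short* if it lasts at most $2\eta\Lambda$ and contains neither the first nor the last slot of $W$. Only short collars are counted in $H_e$. Averaging over a uniform date in the middle third, we can choose $e$ so that

$$H_e\le\sum_{\text{short collars }R}3\,\mathrm{weight}(R)\,\frac{|R|}{\Lambda}.\tag{3}$$

This slot is the only cut. We apply Lemma 3 with the new anchors, $E=\{e\}$ and $S=\emptyset$.

The stays counted in $G_e$ are the *marks* of $W$. Each lasts more than $\eta\Lambda$, so it contains a grid anchor and is counted in $G(f)$ at each of its slots $f$. Each mark contains one of the two runs that lead from $e$ to the nearest new anchor on either side; both runs equal $\{e\}$ if $e$ is an anchor. Each of these runs has a slot that is not rich, so $G_e\le2\beta$.

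The added duration is therefore at most $4\beta+16\kappa\eta\Lambda\le\Lambda/12$. The *children* are the parts on the two sides of $e$, and each lasts at most $3\Lambda/4$.

In both cases we recurse on the children. Inserted slots make no progress, so every split window contains a slot of $W_0$ and lasts at least $\gamma$. Windows at the same depth are disjoint, and $T_0\le3N\tau$. The number of split windows is thus at most

$$\nu=(4N+1)\left(1+\frac4\eta\ln\frac{3N\tau}{\gamma}\right),$$

which is polynomial in $n$ and $N$.

### 5.2 Total Cost of the Splitting

Let $T_1$ be the duration of the complete window after all splits. During the splitting, no slot is deleted and no slot changes its duration. We bound the two costs of Case 2 over all levels at once.

**Lemma 5.** *The sum of $H_e$ over all windows of Case 2 is at most $48\eta T_1$.*

*Proof.* Fix a slot $t$ and one of the two kinds of collar. Consider the windows of Case 2 in which $t$ is a transfer and its collar of that kind is short. These windows are nested. Let $W'$ be a descendant of $W$ among them, with collars $R'$ and $R$. We claim that $R\subseteq R'$.

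The item $k$ of $t$ was neither evicted nor cancelled on the way from $W$ to $W'$, since this would have made $t$ idle. Every slot inserted between two slots of $R$ lies in the range of $k$. If $R$ is a stay, then $k$ is not out in such a slot. Otherwise, $R$ would contain an offload of $k$ immediately followed by its prefetch. This does not occur in $W_0$, and no rewriting creates it.

Thus every slot of $W'$ that lies between $t$ and a slot of $R$, bounds included, belongs to $R'$. As $R'$ contains no end slot of $W'$, the claim follows.

From one of these windows to the next, $|R|$ does not decrease and $\Lambda$ is multiplied by at most $3/4$. The last ratio $|R|/\Lambda$ is at most $2\eta$, so the ratios sum to at most $8\eta$. The collars of $t$ have weight at most $|t|$. Summing (3) over all slots and both kinds of collar gives $2\cdot3\cdot8\eta T_1$. ∎

**Lemma 6.** *The sum of $G_e$ over all windows of Case 2 is at most $15\kappa\eta^3T_1$.*

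*Proof.* This sum is the total weight of the marks. Say that a mark *covers* its own slots and all slots ever inserted between two of them. The following invariant holds after every split:

> At each position $x$ of a slot $f$, the load is at most $M$ minus the total weight of the marks that cover $f$ and whose item is not pinned at step $i(x)$.

For old slots, it is preserved by property 1 of Lemma 3. A mark that covers an inserted slot also covers the neighbouring old slots. A slot inserted at an end of a window is covered only by earlier marks. So Lemma 1 extends the invariant to inserted slots.

When a mark $R$ of item $k$ is created in a window of duration $\Lambda$, spread its weight uniformly over the middle third of the duration of $R$. The slots concerned are *charged* at rate at most

$$3s_k/|R|\le3s_k/(\eta\Lambda).$$

It suffices to show that each slot is charged at a total rate of at most $15\kappa\eta^3$.

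Fix a charged slot $t$. Let $W^*$ be the deepest window that charges it, with parameters $\Lambda^*$ and $\beta^*$, and consider $W^*$ just before its split. The run from $t$ to one of its ends lasts at least $\Lambda^*/2$. Let $J$ be the shortest run that starts at $t$ in this direction and lasts at least $\eta\Lambda^*/3$.

Every mark charging $t$ was created in $W^*$ or in an ancestor, and $t$ meets its middle third. It therefore extends for at least $\eta\Lambda^*/3$ in both directions from $t$, with $t$ included, and so it covers $J$. Since $W^*$ is in Case 2, some slot $f\in J$ is not rich.

The marks of $W^*$ that charge $t$ have total weight at most $G(f)$. By the invariant, the earlier marks that charge $t$, and whose item is not pinned at step $i(a_f)$, have total weight at most $\mathrm{slack}(f)$. Together they weigh less than $\beta^*$, and their total rate is at most

$$3\beta^*/(\eta\Lambda^*)=3(q+1)\eta^3.$$

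The remaining marks belong to at most $q$ items. For one such item $k$, they come from distinct nested windows of Case 2, each with $s_k\le\eta^4\Lambda$. Their rates sum to at most $3\eta^3\sum_{j\ge0}(3/4)^j=12\eta^3$. The total rate on $t$ is thus at most $(15q+3)\eta^3$. ∎

We now complete the construction. Replace each leaf by the window given by Lemma 4. Replace each terminal window from $(a,X)$ to $(a,Y)$ by the offloads of $Y\setminus X$ followed by the prefetches of $X\setminus Y$, each group by increasing index and at full speed. This takes no longer than before. It is valid because every intermediate set contains $X$ or $Y$. Call the result the *final window*.

**Theorem 2.** *The final window is valid and complete. It has at most $17N\nu$ slots and lasts at most $(1+\varepsilon/10)^3\,\mathrm{OPT}$.*

*Proof.* Every transformation preserves validity and ends. Each split window contributes at most two cuts, one leaf and two terminal windows, hence at most $2+3(4N+1)\le17N$ slots.

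The runs $P$ of Case 1 are disjoint. By (2) and Lemmas 3, 5 and 6,

$$T_1-T_0\le(75\kappa\eta+192\kappa\eta+30\kappa\eta^3)T_1\le0.09\,\varepsilon T_1 .$$

Hence $T_1\le(1+\varepsilon/10)T_0$. Replacing a leaf adds at most $\eta^4\Lambda\le3\eta^3|P|$, so all the replacements add at most $\varepsilon T_1/10$. Proposition 2 gives the result. ∎

## 6 Dynamic Programming Algorithm

We first put the final window on a grid. Let $\gamma'=\gamma/\nu'$, where $\nu'\ge17N\nu$ is a polynomially bounded integer. Round every position down to a multiple of $\gamma'$. This preserves its step, because every $U_i$ is such a multiple. Increase each slot duration by an amount in $[\gamma',2\gamma')$, so that it too becomes a multiple of $\gamma'$.

The window remains valid and is longer by at most $2\gamma\le\varepsilon\,\mathrm{OPT}/10$. Its duration is now at most $(1+\varepsilon)\mathrm{OPT}\le4N\tau$.

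Set $h_0=13+2(\lceil\eta^{-4}\rceil+q)$ and $h=3h_0+h_1$, where $h_1$ comes from Lemma 4 with $\delta=\eta^4$. A *state* is a tuple $(a,b,d,K,X,Y)$ in which:

- $a\le b$ are positions and $0<d\le4N\tau$ is a duration, all multiples of $\gamma'$;
- $K$, $X$ and $Y$ are $h$-simple sets, with $X,Y\subseteq K$.

A state stands for windows of duration $d$ from $(a,X)$ to $(b,Y)$ that involve only items of $K$. We define $\mathrm{PEAK}(a,b,d,K,X,Y)$ as the smallest of the following values, or $+\infty$ if there is none. Only tuples that are states may be used.

1. **Single slot.** The peak of the slot with interval $[a,b]$, duration $d$ and sets $X,Y$, if these data define a slot.
2. **Concatenation.** For any $x$, $Z$ and $0<d'<d$, the value
$$\max\big(\mathrm{PEAK}(a,x,d',K,X,Z),\ \mathrm{PEAK}(x,b,d-d',K,Z,Y)\big).$$
3. **Forgetting.** Let $K'\subsetneq K$ be such that $C=X\setminus K'$ equals $Y\setminus K'$, and such that $\ell_k\le i(a)$ and $i(b)\le r_k$ for all $k\in C$. The value is
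$$\mathrm{PEAK}(a,b,d,K',X\cap K',Y\cap K')-s(C).$$

The algorithm computes these values by increasing $d$, and then by increasing $|K|$. It finds the smallest $d$ such that $\mathrm{PEAK}(0,U_n,d,K,\emptyset,\emptyset)\le M$ for some $K$, and recovers a window by backtracking. Memory sizes are never rounded.

**Lemma 7.** *If a state has a finite value, backtracking gives a window of duration $d$ from $(a,X)$ to $(b,Y)$. All its sets lie in $K$, and all its peaks are at most that value.*

*Proof.* We use induction in the order of computation. The first two rules are immediate. For the third, add $C$ to every set of the window obtained for $K'$. The items of $C$ are not in $K'$, their ranges contain $[a,b]$, and they are not pinned there. So every load drops by exactly $s(C)$. ∎

**Lemma 8.** *If $d$ is the duration of the rounded final window, then $\mathrm{PEAK}(0,U_n,d,K,\emptyset,\emptyset)\le M$ for some $K$.*

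*Proof.* Let $W$ be a split window from $(a,X)$ to $(b,Y)$. Let $K_W$ consist of:

- the items that are small for $W$;
- the items transferred in $W$ just before its split;
- the items of $X$ that are pinned at step $i(a)$.

At most $\eta^{-4}+q$ of these are not small, so $K_W$ is $h_0$-simple.

If a child $W'$ is split, then $K_{W'}\subseteq K_W$. Indeed, the size threshold decreases, and the rewriting of $W$ only adds transfers of small items. An item that is out and pinned at the start of $W'$ is either transferred in the rewritten $W$, or already out and pinned at its start.

It follows, using property 2 of Lemma 4, that the final version of $W$ transfers only items of $K_W$. The set $C_W=X\setminus K_W$ is therefore out and not pinned throughout $W$. Intersecting all the sets of $W$ with $K_W$ raises each load by exactly $s(C_W)$.

Consider a set at an end of $W$, or at an end of one of its cuts. It is either empty or an initial or final set of a cut made in $W$ or in an ancestor. By Lemma 3, its items that are small for $W$ form a 13-simple set. Its intersection with $K_W$ is thus $h_0$-simple. This bound does not depend on the depth of $W$.

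We prove by induction, from the deepest windows upwards, that

$$\mathrm{PEAK}(a,b,d_W,K_W,X\cap K_W,Y\cap K_W)\le M+s(C_W).\tag{4}$$

Here the positions and the duration $d_W$ are those of the rounded final window. The window $W$ is a concatenation of cuts, children and at most one leaf. By rule 2, it suffices to obtain the bound $M+s(C_W)$ for each piece, with all sets intersected with $K_W$.

A cut is covered by rule 1. In a leaf or a terminal child, every set is a Boolean combination of the two end sets and at most $h_1$ threshold sets. Its intersection with $K_W$ is therefore $h$-simple, and rules 1 and 2 build the piece slot by slot.

For a split child $W'$, we have $C_W=C_{W'}\setminus K_W$. If $K_{W'}=K_W$, the induction hypothesis is the required bound. Otherwise, apply rule 3 with $K'=K_{W'}$ and $C=C_{W'}\cap K_W$. This gives a value of at most $M+s(C_{W'})-s(C)=M+s(C_W)$.

This proves (4). At the root, $X=Y=C_W=\emptyset$. ∎

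*Proof of Theorem 1.* For fixed $\varepsilon$ and $q$, the number $h$ is a constant, and the grids of positions and durations have polynomial size. So there are polynomially many states and transitions. Every finite value is some $m_i$ minus the size of a set of items, so it has polynomial bit length. A recovered window has at most $4N\tau/\gamma'$ slots.

We run the algorithm for each candidate $\tau$ and keep the best result. By Lemma 7 and Proposition 2, every result is a schedule that respects the limit $M$. If the instance is feasible, Lemma 8 shows that the correct $\tau$ gives a makespan of at most $(1+\varepsilon)\mathrm{OPT}$. ∎

## 7 Conclusions

We considered offloading with a given execution order, a single transfer channel, a transfer for every offload, and a bounded number of pinned items. In this setting, the optimal makespan can be approximated to any fixed accuracy in polynomial time. Neither a chain structure, nor divisible tensors, nor extra memory is needed. Unless P = NP, the scheme cannot be made fully polynomial, and it cannot be extended to free reuse of CPU copies.

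The degree of the polynomial is very large, so the algorithm is not intended for direct implementation. A faster scheme is a first open question. It also remains open whether the bound on $q$ can be removed, and whether the result extends to links that offload and prefetch simultaneously. Finally, our model excludes recomputation, and we do not know whether a similar guarantee holds when both techniques are allowed.
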